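# Proving the Markov Chain Switching Theorem by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Markov Chain Switching Theorem* of Yu, Qian and Zhou compares the runtimes of two evolutionary algorithms through their one-step transitions. It concerns two absorbing homogeneous Markov chains that start uniformly on a finite state space and have finite expected hitting times. In this paper, we prove the theorem, in both directions and under its original assumptions, by adding up one table of probabilities in two ways. The two expected hitting times are the sums of the top row and of the leftmost column, and the condition of the theorem compares what remains when either is deleted. The proof needs no induction, no first-step lemma, no truncation of time and no matrix inverse. The same count covers the later version with two state spaces and additive errors, provided that the expected hitting times of the reference chain are bounded over its states.

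## 1 Introduction

Evolutionary algorithms (EAs) are assembled from operators such as mutation and recombination, and a basic question about an operator is whether it shortens the search. A direct answer requires the runtime of the EA both with and without the operator, and often only one of the two can be calculated.

The *Markov Chain Switching Theorem* of Yu, Qian and Zhou [8] addresses this situation. It evaluates one step of each EA by the time that the tractable EA would still need afterwards. If the same EA comes out ahead at every time step, on average over the populations of the intractable EA, then its expected runtime is no larger. The theorem was later extended to different state spaces and additive errors [9], and grew into *switch analysis* [10], which a recent review [7] lists among the representative methods of runtime analysis.

Several routes to the theorem are available. Yu, Qian and Zhou [8, 9] introduced, for every $k$, a chain that changes its operator at time $k$. They compared these chains by induction on $k$, and then passed to the limit. He and Yao [4] and He, He and Yao [3] proved *average drift* theorems by telescoping up to a finite horizon and controlling the remainder. He and Yao [4] also compared two EAs by taking the hitting time of one as the distance function for the other. Together with the first-step equation for hitting times, this yields the switching theorem. It is the simplest earlier route known to us, and the closest to ours. In Markov decision processes, the corresponding statement is the *performance difference lemma* (Kakade and Langford [5]). Cheng et al. [1] derive its discounted form from the balance equations of occupancy measures. Hansson and Wahlberg [2] give a form for absorbing processes, through stopped sums and through the fundamental matrix.

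In this paper, we show that the theorem can be read off a single table. Its entry $(i,j)$ is the probability of missing the target after $i$ steps of one chain followed by $j$ steps of the other. Both runtimes, and both sides of the condition of the theorem, are sums of entries of this table. The only property of hitting times that we use is that the hitting time of an absorbing chain equals the time spent outside the target. The idea of running one chain after the other is due to [8], and the identity behind the count is a case of the performance difference lemma. Our contribution is the simpler derivation.

Section 2 fixes the notation. Section 3 proves the theorem and compares the proof with the earlier ones, Section 4 applies the count to chains on different state spaces, and Section 5 concludes.

## 2 Preliminaries

We work in the setting of [8]. Let $\mathcal{X}$ be the finite set of populations and $\mathcal{X}^*\subset\mathcal{X}$ the target. Two EAs are modeled by homogeneous Markov chains $\{\xi_t\}_{t=0}^{+\infty}$ and $\{\xi'_t\}_{t=0}^{+\infty}$ on $\mathcal{X}$, with transition matrices

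$$A(x,y)=P(\xi_{t+1}=y\mid\xi_t=x),\qquad B(x,y)=P(\xi'_{t+1}=y\mid\xi'_t=x).$$

Both chains are *absorbing*, i.e., neither can leave $\mathcal{X}^*$. We write distributions as row vectors and functions as column vectors. Both chains start from the uniform distribution $\pi_0$, and $\pi_t=\pi_0A^t$ is the distribution of $\xi_t$.

Let $\tau$ and $\tau'$ be the first times at which the two chains are in $\mathcal{X}^*$. Their expectations $\mathbb{E}[\tau]$ and $\mathbb{E}[\tau']$ are the *expected first hitting times* (EFHT). The *conditional first hitting time* (CFHT) $h(y)$ is the expected number of steps that $\xi'$ needs to reach $\mathcal{X}^*$ from $y$. In [8] it is written $\mathbb{E}[\![\tau'_{t+1}\mid\xi'_{t+1}=y]\!]$; it does not depend on $t$ because $B$ does not. By definition, $h$ vanishes on $\mathcal{X}^*$ and $\mathbb{E}[\tau']=\pi_0h$.

Let $f(x)=1$ for $x\notin\mathcal{X}^*$ and $f(x)=0$ otherwise. Since the chains are absorbing, $\tau=\sum_{i\ge0}f(\xi_i)$ and $\tau'=\sum_{j\ge0}f(\xi'_j)$. Taking expectations gives

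$$\mathbb{E}[\tau]=\sum_{i\ge0}\pi_if,\qquad h=\sum_{j\ge0}B^jf. \tag{1}$$

These series have nonnegative terms, and such series may be added in any order.

## 3 Markov Chain Switching Theorem

**Theorem 1 (Markov Chain Switching Theorem [8]).** *Let $\xi$ and $\xi'$ be absorbing homogeneous Markov chains on the finite space $\mathcal{X}$, started uniformly, such that $\mathbb{E}[\tau]$ and $\mathbb{E}[\tau']$ are finite. If*

$$\forall t\ge0:\quad\sum_{x,y\in\mathcal{X}}\pi_t(x)A(x,y)h(y)\ \le(\ge)\ \sum_{x,y\in\mathcal{X}}\pi_t(x)B(x,y)h(y), \tag{2}$$

*then $\mathbb{E}[\tau]\le(\ge)\ \mathbb{E}[\tau']$.*

The idea is best seen in a picture. Take $i$ steps according to $A$ and then $j$ steps according to $B$, and record the probability $a_{ij}$ of still being outside the target:

$$\begin{array}{c|ccc}
a_{00}&a_{01}&a_{02}&\cdots\\ \hline
a_{10}&a_{11}&a_{12}&\cdots\\
a_{20}&a_{21}&a_{22}&\cdots\\
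\vdots&\vdots&\vdots&\ddots
\end{array}$$

Row $0$ involves only $\xi'$, and column $0$ involves only $\xi$. The left sides of Eq. 2 cover everything below the horizontal line, and the right sides cover everything to the right of the vertical line.

*Proof.* Let $a_{ij}=\pi_iB^jf$ for $i,j\ge0$, and let $S$ be the sum of all these entries. By Eq. 1, column $0$ sums to $\mathbb{E}[\tau]$ and row $i$ sums to $\pi_ih$. In particular, row $0$ sums to $\mathbb{E}[\tau']$.

The total is finite. Indeed, $h$ is nonnegative, vanishes on $\mathcal{X}^*$ and has average $\mathbb{E}[\tau']$, so $h\le|\mathcal{X}|\,\mathbb{E}[\tau']\,f$ and $S=\sum_i\pi_ih\le|\mathcal{X}|\,\mathbb{E}[\tau']\,\mathbb{E}[\tau]$.

The left side of Eq. 2 is $\pi_{t+1}h=\sum_{j\ge0}a_{t+1,j}$, and the right side is $\pi_tBh=\sum_{j\ge1}a_{tj}$. As $t$ runs over $0,1,2,\dots$, the left sides count each entry outside row $0$ once, and the right sides count each entry outside column $0$ once. Adding Eq. 2 over all $t$ therefore gives

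$$S-\mathbb{E}[\tau']\ \le(\ge)\ S-\mathbb{E}[\tau],$$

that is, $\mathbb{E}[\tau]\le(\ge)\ \mathbb{E}[\tau']$. □

**Remarks.** To see what has been saved, we list the steps that the earlier routes need when they are written out in full.

- **Induction [8, 9].** One first establishes the first-step equation $h=f+Bh$ and its version for distributions. One then constructs the intermediate chains, carries out a base case and an inductive step, and shows that the EFHTs of these chains converge to $\mathbb{E}[\tau]$.
- **Average drift [3, 4].** One uses the first-step equation to turn Eq. 2 into a drift condition on $h$. One then telescopes up to a horizon $k$ and lets $k$ grow, showing (at least in the "$\ge$" case) that the remainder $\pi_kh$ tends to zero. The stopped-sum argument of [2] has the same structure.
- **Fundamental matrices (cf. [2, 3]).** One restricts $A$ and $B$ to matrices $\hat A$ and $\hat B$ on the non-target states. One shows that $N=(I-\hat A)^{-1}$ and $N'=(I-\hat B)^{-1}$ exist and express the hitting times. One then applies $N-N'=N(\hat A-\hat B)N'$ and expands $N$ as a power series to recover the $\pi_t$.

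All these routes, and ours, rest on the same cancellation. In the table, a step of either chain is just a shift of one index, so the cancellation needs no preparation. The two facts that we do use are Eq. 1 and the bound of $h$ by a multiple of $f$. The drift proof of [4] also uses the series for $\mathbb{E}[\tau]$ and this bound, the latter to control its remainder. What disappears from that proof is the conversion to a drift condition, the horizon, the remainder and the asymmetry between the two directions.

## 4 Analysis of Chains on Different State Spaces

As an illustration, we apply the count in the more general setting of [9]. This section is not needed for Theorem 1.

### 4.1 The Setting

Let $\xi$ be an absorbing Markov chain on a finite or countable space $\mathcal{X}$, with any initial distribution. It need not be homogeneous. Let $\xi'$ be a homogeneous chain on a finite or countable space $\mathcal{Y}$, whose transition matrix $B$ allows no move out of the target $\mathcal{Y}^*$. Let $\phi:\mathcal{X}\to\mathcal{Y}$ be a map with $\phi^{-1}(\mathcal{Y}^*)=\mathcal{X}^*$.

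Denote by $\mu_t$ the distribution of $\phi(\xi_t)$, and start $\xi'$ from $\mu_0$. The functions $f$ and $h$ are now defined on $\mathcal{Y}$. The difference between the two sides of Eq. 2 becomes

$$D_t=\mu_{t+1}h-\mu_tBh.$$

### 4.2 Analysis

**Proposition 1.** *In the setting of Section 4.1, suppose that $\mathbb{E}[\tau]$ is finite and $h$ is bounded. Then*

$$\mathbb{E}[\tau]-\mathbb{E}[\tau']=\sum_{t\ge0}D_t,$$

*and the series converges absolutely. In particular, if $D_t\le(\ge)\ \rho_t$ for all $t$ and $\sum_t\rho_t$ converges to $\rho$, then $\mathbb{E}[\tau]\le(\ge)\ \mathbb{E}[\tau']+\rho$.*

*Proof.* Use the table $a_{ij}=\mu_iB^jf$. Since $\mu_if=P(\xi_i\notin\mathcal{X}^*)$, column $0$ sums to $\mathbb{E}[\tau]$. Row $i$ sums to $\mu_ih$, which is $\mathbb{E}[\tau']$ for $i=0$. From $h\le(\sup h)f$, the total $S$ is at most $(\sup h)\,\mathbb{E}[\tau]<\infty$. Deleting row $0$ and deleting column $0$ give, respectively,

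$$\sum_{t\ge0}\mu_{t+1}h=S-\mathbb{E}[\tau'],\qquad\sum_{t\ge0}\mu_tBh=S-\mathbb{E}[\tau].$$

Both are convergent series of nonnegative terms, and their termwise difference is $\sum_tD_t$. □

**Remarks.** The last assertion of Proposition 1 is the General Markov Chain Switching Theorem of [9], with the boundedness of $h$ added as an explicit assumption. For finite $\mathcal{Y}$, this assumption says only that every CFHT of $\xi'$ is finite. In Theorem 1 it follows from the uniform start and $\mathbb{E}[\tau']<\infty$.

The assumption cannot simply be dropped, as we see by adapting a standard example from drift analysis [6, Section 3.1]. Take $\mathcal{X}=\mathcal{Y}=\{0,1,2,\dots\}$ with target $\{0\}$, let $\phi$ be the identity, and start both chains at $3$. From $x\ge1$, let $\xi'$ move to $x-1$, and let $\xi$ move to $0$ or to $2x$ with probability $1/2$ each. Then $h(x)=x$, and $\mu_th=3$ for all $t$, so $D_t=2^{-t}\ge0$. Nevertheless, $\mathbb{E}[\tau]=2<3=\mathbb{E}[\tau']$. Here every row of the table sums to $3$, so $S$ is infinite and cannot be cancelled.

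## 5 Conclusion

We have proved the Markov Chain Switching Theorem, under its original assumptions, by one double count. Added over time, its condition compares a table without its top row to the same table without its leftmost column. As the total is finite, this compares the row with the column, whose sums are the two runtimes. When the CFHT of the reference chain is bounded and the other chain has a finite EFHT, the count also handles two state spaces and additive errors.
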